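# On Conformity of Dispersed and Choice Iteration to the Principle of Repeatable Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersed and choice iteration were added to Categorial Dependency Grammars (CDG) to express Mel'čuk's Principle of repeatable dependencies. We ask whether the structures that such a grammar generates actually obey the Principle. They need not, and we prove that it is undecidable whether they do. This holds for rigid $K$-star revealing grammars with one valency name and the single iterated type $[h/(a|b)^*]$. With no valency name, or with $[h/a^*]$, the problem is decidable.

We deduce that no effective syntactic criterion captures the languages that obey the Principle, and that no algorithm learns them using only hypotheses that obey it. Decidability returns if the Principle only counts subordinates. Both decidability and incremental learnability return if repeated subordinates are islands.

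**Keywords:** Grammatical inference, Dependency grammar, Iterated types, Discontinuous dependencies, Undecidability.

## 1 Introduction

A class of grammars is *learnable* in the sense of Gold [8] if one algorithm, reading any enumeration of the examples generated by any grammar of the class, proposes grammars of the class and eventually settles on a correct one. For Categorial Dependency Grammars [6], the natural examples are dependency structures (DS). The main obstacle to learning comes from dependencies, such as modifiers and circumstantials, that one word may govern many times. They are subject to Mel'čuk's *Principle of repeatable dependencies* [14]. With a threshold $K$ (originally $K=2$), it requires the following.

> A word that can have $K$ or more subordinates through a dependency $d$ can have any number of them.

Béchet, Dikovsky and Foret [2] turned this into a condition on grammars, called *$K$-star revealing*: replacing $K$ occurrences of an argument by an iteration must not create new DS. In [3] they observed that the Principle does not say where the repeated subordinates stand. They proposed two readings, *dispersed* and *choice* iteration, and gave an incremental learning algorithm for each. Béchet and Foret later gave a syntactic criterion and treated further variants [4, 5]. Patterns of repetition have also been examined in treebanks [7].

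These conditions concern the types of a grammar, whereas the Principle concerns the structures in which words occur. With discontinuous dependencies the two can differ. Consider the grammar

$$w_0\mapsto[S/a^*],\quad w_1\mapsto[a]^{\nearrow v},\quad w_2\mapsto[a/\#(\searrow v)],\quad w_3\mapsto[\#(\searrow v)]^{\searrow v}.$$

It is $K$-star revealing for every $K$. Yet the valencies must be paired, so $w_0$ can have two or four subordinates but never three.

Call a grammar *conforming* if its DS obey the Principle in a given reading. Can conforming grammars be recognized, described syntactically, or learned? To our knowledge this has not been asked. We show that all three answers are negative for both readings of [3]. They remain negative for a weak reading in which the grammar may put the repeated subordinates wherever it likes.

The proof follows the classical plan of accepting every string except the code of a halting computation. Such undecidability results are known for one-counter machines [12] and labelled Petri nets [18], but those devices have a finite control, or additional places that serve as one. Here, one subordinate passes nothing to the next except the numbers of pending valencies. With one valency name, we have two counters with no states and no zero tests, and only two letters to read. The main work is to carry out the simulation with these means. Two stateless counters are known to give undecidability for two-player games [16], where an opponent polices the simulation.

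Section 2 recalls CDG and defines conformity. Section 3 relates conformity to incremental learning. Section 4 gives the negative results and Section 5 two decidable cases.

## 2 Categorial Dependency Grammars and Conformity

### 2.1 Categorial Dependency Grammars

We use the grammars of [3], with ordinary, dispersed or choice iteration. We write $\Delta(G)$ for the set of DS generated by $G$, and $G\equiv_s H$ when $\Delta(G)=\Delta(H)$. A grammar is *rigid* if it gives each word one type.

The projective dependencies and anchors of a DS form a projective tree, its *skeleton*. We write the *vicinity* of an occurrence of a word as a string $l\,\langle h,P\rangle\,r$. Here $h$ labels its incoming skeleton arc ($S$ at the root) and $P$ is its potential. The two *sides* $l$ and $r$ list, in sentence order, the labels of its outgoing left and right skeleton arcs.

The *instances* of a type are the vicinities that it allows. A choice iteration $(d_1|\dots|d_k)^*$ stands for any string over its names. A dispersed iteration $\{d_1^*,\dots,d_k^*\}$ allows its names to be inserted anywhere on its side.

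**Definition 1.** *For a word $w$, the set $\mathrm{Lic}_G(w)$ of* licensed *vicinities consists of the instances of the types of $w$. The set $\mathrm{Occ}_G(w)$ of* occurring *vicinities consists of the vicinities that $w$ has in members of $\Delta(G)$.*

Thus $\mathrm{Lic}_G(w)$ is a regular language containing $\mathrm{Occ}_G(w)$.

Each valency name $v$ gives two kinds of brackets, $\swarrow v\dots\nwarrow v$ and $\nearrow v\dots\searrow v$. The pairing rule **FA** is bracket matching within each kind. A potential is *balanced* if it is well bracketed for each kind separately.

Argument elimination and valency pairing are independent [6]. Hence the members of $\Delta(G)$ are obtained as follows. Choose a skeleton and a potential for each word, so that all vicinities are licensed and the concatenation of the potentials is balanced. Then draw a discontinuous dependency for each matched pair.

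We count arcs with multiplicity. We identify two potentials if, for each kind of bracket, they have the same numbers of unmatched closing brackets, unmatched opening brackets and matched pairs. Such potentials are interchangeable in every DS. A DS then determines its vicinities, so

$$\Delta(H)\subseteq\Delta(G)\iff \mathrm{Occ}_H(w)\subseteq \mathrm{Lic}_G(w)\text{ for every word }w.\tag{1}$$

A *pushdown vector addition system with states* (PVASS) is a pushdown automaton with $\varepsilon$-moves and finitely many counters over $\mathbb N$. The counters start at zero, cannot be tested for zero, and must be zero on acceptance. PVASS languages are effectively closed under finite transductions. We use two results about them.

- **(F1)** Emptiness of PVASS languages is decidable (Guttenberg, Keskin and Meyer [9]).
- **(F2)** Given (F1), PVASS languages over one letter are effectively regular (Anand, Schmitz, Schütze and Zetzsche [1, Main Theorems A and B]).

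The next proposition adapts Karlov's translation of CDG into automata [13].

**Proposition 1.** *$\mathrm{Occ}_G(w)$ is effectively a PVASS language. Membership in it is decidable, and so is the relation $\equiv_s$.*

*Proof.* The automaton guesses a skeleton and traverses it in sentence order. For each unfinished occurrence of a word $w'$, its stack holds the required head label and a state of a finite automaton for $\mathrm{Lic}_G(w')$. When that automaton passes a label $d$, a subordinate with head label $d$ is started. When it passes $\langle h,P\rangle$, the head label is checked and $P$ is executed on the counters, one counter for each kind of bracket.

Exactly one occurrence of $w$ is marked. Its vicinity is read from the input, and all other vicinities are guessed. This automaton accepts $\mathrm{Occ}_G(w)$. The other claims follow from (F1) and (1) by intersecting with regular languages. ∎

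### 2.2 Readings of the Principle

Fix $K\ge2$. A dependency name is *frequent* on a side of a vicinity if it occurs there at least $K$ times. Anchors are never counted as frequent. For a vicinity $u$ we define two sets, treating its sides independently.

- $\mathrm{gen}_{disp}(u)$ is obtained by erasing the frequent names of a side and reinserting them on that side, in any numbers and positions.
- $\mathrm{gen}_{ch}(u)$ is obtained by replacing each maximal factor of frequent names by any string over the names of that factor.

For $x\in\{disp,ch\}$, the algorithm $\mathbf{TGE}^{(K)}_x$ of [3] turns each observed vicinity $u$ into a type $t_x(u)$ and adds this type to the lexicon. The instances of $t_x(u)$ are exactly $\mathrm{gen}_x(u)$.

**Definition 2.** *A grammar $G$ is* $x$-conforming *if $u\in\mathrm{Occ}_G(w)$ implies $\mathrm{gen}_x(u)\subseteq\mathrm{Occ}_G(w)$.*

*It is* weakly conforming *if the following holds whenever $u\in\mathrm{Occ}_G(w)$ and $d$ is frequent on a side of $u$. For every $n\ge0$, some $u'\in\mathrm{Occ}_G(w)$ has exactly $n$ occurrences of $d$ on that side, and $u$ and $u'$ coincide once $d$ is erased from that side.*

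Dispersed conformity implies choice conformity, which implies weak conformity. All three depend only on $\Delta(G)$. For instance, the grammar in the Introduction has none of these properties. It acquires all three if we add a word of type $[a]$.

## 3 Incremental Learning

We follow the definitions of [3]. A *training sequence* for $G$ is an enumeration $\sigma$ of $\Delta(G)$, and $\sigma[i]$ is its initial segment of length $i$. An *inference algorithm* for a class $\mathcal C$ returns a grammar **in $\mathcal C$** on every initial segment of a training sequence for a member of $\mathcal C$. It *learns* $\mathcal C$ if, on each such sequence, it stabilizes on a grammar strongly equivalent to the target.

The algorithm is *faithful* if its hypotheses generate only DS of the target. It is *expansive* if they generate all the DS already seen. It is *incremental* if it has both properties and its hypotheses increase in an order compatible with inclusion of DS-languages. Inclusion of lexicons will serve as this order.

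**Proposition 2.** *Let $x\in\{disp,ch\}$ and let $G$ be $x$-conforming. On any training sequence for $G$, every hypothesis $H$ of $\mathbf{TGE}^{(K)}_x$ satisfies*

$$\mathrm{Lic}_H(w)\subseteq\mathrm{Occ}_G(w),\qquad u\in\mathrm{Lic}_H(w)\Rightarrow\mathrm{gen}_x(u)\subseteq\mathrm{Lic}_H(w).$$

*The hypotheses stabilize on a $K$-star revealing grammar strongly equivalent to $G$.*

*Proof.* The inclusion follows from conformity. For the implication, let $u'\in\mathrm{gen}_x(u)$. A label that is not frequent on a side of $u$ keeps its number of occurrences, so it is not frequent there in $u'$. Moreover, in the choice case, each maximal factor of frequent names of $u'$ lies within one substituted string. Hence $\mathrm{gen}_x(u')\subseteq\mathrm{gen}_x(u)$.

The types $t_x(u)$ use only labels and potentials of $G$. They have boundedly many non-iterated arguments and no adjacent iterations, so there are finitely many of them. The algorithm therefore stabilizes on a grammar $H$ with $\mathrm{Lic}_H(w)=\mathrm{Occ}_G(w)$ for all $w$. By (1), $H\equiv_sG$. Finally, the $K$-star generalization of a type $t_x(u)$ adds no instances, so $H$ is $K$-star revealing. ∎

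Thus conformity implies star revealing, up to strong equivalence. The proposition does not say that the intermediate hypotheses conform. We shall see that no algorithm can ensure this.

## 4 Undecidability and Unlearnability of Conformity

**Definition 3.** *A CDG is* elementary of width $k$ *if:*

1. *it is rigid, has one valency name, and has only potentials of length at most one;*
2. *one word $w_0$ has the type $[h/(d_1|\dots|d_k)^*]$, or the type $[h/\{d_1^*,\dots,d_k^*\}]$, which has the same instances;*
3. *every other type has no iteration and has at most two arguments, which are distinct.*

Star generalization adds no instances to such types. So an elementary grammar is $K$-star revealing for every $K\ge2$, in the sense matching its notation. Only the word $w_0$ can violate the Principle.

**Theorem 1.** *Given a two-counter machine $M$ and a finite set of names $\Sigma\supseteq\{a,b\}$, one can construct an elementary grammar $G_M$ with iterated names $\Sigma$ such that the set of sequences of subordinates of $w_0$ in $\Delta(G_M)$ is*

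- *$\Sigma^*$, if $M$ does not halt;*
- *$\Sigma^*\setminus\{z_M\}$ for a single string $z_M\in\{a,b\}^*$, if $M$ halts.*

The construction and its proof are in the Appendix.

**Corollary 1.** *For every $K\ge2$, dispersed and choice conformity are $\Pi^0_1$-complete, already for elementary grammars of width 2. Weak conformity is $\Pi^0_1$-complete, already for width 3.*

*Proof.* The three properties are $\Pi^0_1$ because membership in $\mathrm{Occ}_G(w)$ is decidable. If $M$ does not halt, $G_M$ has all three.

Suppose that $M$ halts. For $\Sigma=\{a,b\}$, the sequence $z_Ma^Kb^K$ occurs and $z_M$ does not. This violates choice conformity, and hence dispersed conformity. For $\Sigma=\{a,b,c\}$, the sequence $z_Mc^K$ occurs and $z_M$ does not. This violates weak conformity. ∎

*Remark 1.* The undecidability uses neither (F1) nor (F2). Nor does it rely on degenerate structures: once anchors are removed, every DS of $G_M$ is a tree.

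**Theorem 2.** *Fix one of the three notions of conformity. Let $\mathcal C$ be a class of conforming CDG that contains, up to $\equiv_s$, every conforming elementary grammar.*

1. *No recursively enumerable set of CDG generates exactly the DS-languages of the grammars in $\mathcal C$.*
2. *$\mathcal C$ is not learnable from DS. Any oracle with which it can be learned computes the halting problem.*
3. *No inference function for $\mathcal C$, computable or not, is both faithful and expansive.*

The proof is deferred to the Appendix. For instance, the theorem applies to the conforming members of either class of $K$-star revealing grammars in [3]. By part 1, every decidable criterion on grammars either admits a grammar that violates the Principle or excludes all the grammars of some language that obeys it.

*Remark 2.* Part 2 depends on the requirement, made in [3], that hypotheses belong to the class. It says that any algorithm identifying all conforming grammars must sometimes answer data from a conforming grammar with a non-conforming hypothesis.

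For the class of all $x$-conforming grammars, $x\in\{disp,ch\}$, the halting oracle also suffices. Run $\mathbf{TGE}^{(K)}_x$ and replace each non-conforming hypothesis by a fixed conforming grammar. By Proposition 2, the last hypothesis is kept.

## 5 Two Decidable Cases

The readings above keep the other subordinates of a word in their order while $d$ is repeated. The bare wording of the Principle only counts subordinates. Let the *spectrum* of $(w,d)$ be the set of numbers of occurrences of $d$ in the sides of members of $\mathrm{Occ}_G(w)$, both sides counted together.

**Proposition 3.** *Every spectrum is ultimately periodic and can be computed from $G$. Hence it is decidable whether every spectrum containing a number $\ge K$ equals $\mathbb N$.*

*Proof.* Erase all symbols other than $d$ from $\mathrm{Occ}_G(w)$, and apply Proposition 1 and (F2). ∎

The second case retains the order. In $G_M$, discontinuous dependencies enter and leave the subtrees of repeated subordinates. Linguists have long observed that adjuncts tend to be islands for extraction [11]. A constraint of this kind removes the difficulty.

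**Definition 4.** *A grammar $G$ is* insular *if the following holds in every DS of $\Delta(G)$. Whenever a word is attached through a name that is frequent on that side of its governor, no discontinuous dependency has exactly one end in the skeleton subtree of this word.*

**Theorem 3.** *Let $x\in\{disp,ch\}$. For insular grammars, $x$-conformity is decidable. The class of insular $x$-conforming CDG is incrementally learnable from DS.*

The proof is deferred to the Appendix.

*Remark 3.* For dispersed and choice conformity, neither parameter of Corollary 1 can be lowered. Grammars without valency names are insular, so Theorem 3 applies to them. For elementary grammars of width 1, conformity is the property decided by Proposition 3.

## 6 Conclusion

An iterated type licenses every sequence of repeated subordinates, but discontinuous dependencies may prevent some of these sequences from occurring. With two repeatable names and one valency name, it is undecidable whether this happens. Thus no effective refinement of the star revealing conditions can capture the dispersed or choice reading of the Principle exactly. The island constraint gives a setting in which the algorithms of [3] respect the Principle at every step.

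Our construction uses both orientations of its valency name. We do not know whether conformity is decidable when there is only one kind of bracket.

## APPENDIX

### Proof of Theorem 1

We code a halting computation by a string over $\{a,b\}$. We then build a stateless two-counter net that accepts all other strings, and translate the net into a grammar.

**The code.** The machine $M$ is deterministic and starts in state $q_0$ with both counters zero. Each non-halting state increments or decrements one counter. The next state depends on the current state and on which counters are zero after the operation. The run never decrements a zero counter. Halting is $\Sigma^0_1$-complete for such machines [15], since a plain test can be simulated by an increment followed by a decrement.

We use a variant of Minsky's prime coding. Put $r(q)=0$ for halting states, and otherwise define $r(q)$ as follows.

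| Operation of $q$ | increment first | decrement first | increment second | decrement second |
|---|---|---|---|---|
| $r(q)$ | $2$ | $5/2$ | $3$ | $5/3$ |

Along the run, let $V_0=1$ and $V_{j+1}=r(q_j)V_j$ while $q_j$ is not halting. The counters are the exponents of 2 and 3 in the integer $V_j$. The residue of $V_j$ modulo 36 tells whether each counter is 0, 1 or larger. Hence, for a finite function $\mathrm{next}$ computable from $M$,

$$q_{j+1}=\mathrm{next}(q_j,\ V_j\bmod 36).\tag{2}$$

Let $m=168$ and $p=5m$. For $0\le k\le p$, define the *code word* $\kappa(k)=b^{p-k}ab^k$. The *low* and *high blocks* of length $n\ge1$ are

$$\mathsf L(n)=\kappa(0)\,\kappa(m)^{n-1},\qquad \mathsf H(n)=\kappa(5m)\,\kappa(4m)^{n-1}.$$

Now let $V_j$ and $U_j$ be arbitrary positive integers. The string

$$\mathsf L(V_0)\,\mathsf H(U_0)\cdots\mathsf L(V_T)\,\mathsf H(U_T)\,\mathsf L(V_{T+1})$$

is *well formed* if $V_0=V_{T+1}=1$ and $q_T$ is the first halting state in the sequence defined from these $V_j$ by (2). Write $r_j=r(q_j)$, so that $r_T=0$.

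We give a *slope* to every block except the last two. The block $\mathsf L(V_j)$ has slope $4-r_j$, and $\mathsf H(U_j)$ has slope $r_j/(4-r_j)$. Every slope $\rho$ belongs to $\{\frac57,1,\frac32,\frac53,2,\frac73,3,4\}$. Thus $42\rho$ is an integer between 30 and $m$.

A well-formed string has a *local defect* if some block of length $n$ and slope $\rho$ is followed by a block of length $n'<\rho n$. It has a *global defect* if

$$E:=\sum_{j=0}^{T}U_j-3\sum_{j=0}^{T+1}V_j\ \ge\ -1.$$

**Lemma 1.** *If $M$ halts, exactly one well-formed string $z_M$ has no defect. Otherwise every well-formed string has a defect.*

*Proof.* Since $V_0=V_{T+1}=1$ and $r_T=0$,

$$E+2=\sum_{j\le T}\bigl(U_j-(4-r_j)V_j\bigr)+\sum_{j<T}\bigl(V_{j+1}-r_jV_j\bigr).\tag{3}$$

Suppose there is no local defect. Then $U_j\ge(4-r_j)V_j$ for $j\le T$, and $V_{j+1}\ge\frac{r_j}{4-r_j}U_j\ge r_jV_j$ for $j<T$. So every term of (3) is non-negative.

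If there is no global defect either, then $E+2\le0$ and every term vanishes. By induction, the pairs $(q_j,V_j)$ for $j\le T$ describe the run of $M$. Thus $M$ halts at step $T$, and the string is determined.

Conversely, for a halting run the numbers $U_j=4V_j-r_jV_j$ are positive integers. They give a well-formed string with no local defect and with $E=-2$. ∎

**The net.** A *rule* $d:\mathbf f\to\mathbf g$ consists of a letter $d\in\Sigma$ and vectors $\mathbf f,\mathbf g\in\mathbb N^2$. It applies to any vector $\mathbf x\ge\mathbf f$, reads $d$, and yields $\mathbf x-\mathbf f+\mathbf g$. A *run* on a string applies one rule for each letter.

The well-formed strings are accepted by a complete deterministic finite automaton $\mathcal A$ over $\Sigma$ that keeps track of (2). The state $q_j$ is known before $\mathsf L(V_j)$ begins. We may therefore designate some states of $\mathcal A$ as *checkpoints*, with the following property. On a well-formed string, $\mathcal A$ is at a checkpoint exactly when it has just read the first code word of a block that has a slope. The checkpoint records this slope and whether the block is low or high.

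Let $\mathcal A$ have $Q$ states, numbered $12m+1,\dots,12m+Q$, with initial state $s_0$. Put

$$N=24m+Q+1,\qquad \mathbf c_s=(s,\ N-s).$$

These vectors are pairwise incomparable, and their coordinates lie strictly between $12m$ and $N$. Coding states by incomparable vectors is a standard device, cf. [10].

Define a non-decreasing function on $\{0,\dots,6m\}$ by

$$\gamma(\lambda)=\begin{cases}-42&\text{if }\lambda<4m,\\ \max(14,\ \lambda-5m)&\text{if }\lambda\ge4m.\end{cases}$$

The rules are listed below, with $\lambda$ ranging over $\{0,\dots,6m\}$.

- **R1.** $d:\mathbf c_s\to\mathbf c_{s'}$ for each transition $s\xrightarrow{d}s'$ of $\mathcal A$.
- **R2.** $d:\mathbf c_s\to(N+42\rho-1,\ p+m+42\rho)$ for each transition $s\xrightarrow{d}s'$ into the checkpoint of a high block of slope $\rho$. For a low block, the two coordinates on the right are exchanged.
- **R3₁.** $b:(N,1)\to(N,0)$ and $a:(N,\lambda)\to(N+\gamma(\lambda),\ \lambda+p)$.
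- **R3₂.** $b:(0,N)\to(1,N)$ and $a:(\lambda+p,\ N)\to(\lambda,\ N+\gamma(\lambda))$.
- **R4₁.** $a:(N,\ 6m+1)\to(N,N)$.
- **R4₂.** $a:(6m+1+p,\ N)\to(N,N)$.
- **R5.** $d:(N,N)\to(N,N)$ for each $d\in\Sigma$.

The net *accepts* a string if it has a run on that string of one of three kinds:

1. from $\mathbf c_{s_0}$ to some $\mathbf c_s$ with $s$ rejecting;
2. from $\mathbf c_{s_0}$ to a vector $\ge(N,N)$;
3. from some $(\alpha,p)$ to some $(\beta,p)$ with $\beta\ge\alpha-14$.

These runs will detect ill-formed strings, local defects and global defects, respectively. During a check, one coordinate is large and accumulates a sum. The other stays small. It recognizes the code words and stores the slope as an offset. Accordingly, for integers $y\ge-N$ and $0\le e\le2m$, write

$$[y,e]_1=(N+y,\ p+e),\qquad [y,e]_2=(p+e,\ N+y).$$

**Lemma 2.** *If $y<0$, no rule applies to $[y,e]_i$. Let $y\ge0$, and consider the runs on $\kappa(k)$ from $[y,e]_i$. Put $k_1=k$ and $k_2=p-k$.*

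*(a) Some run uses $\mathrm{R4}_i$ if and only if $k_i+e>6m$.*

*(b) Every run that avoids $\mathrm{R4}_i$ ends at $[y+\gamma(\lambda),e]_i$ for some $\lambda\le\min(k_i+e,\,6m)$. Every such vector with $y+\gamma(\lambda)\ge0$ is reached.*

*Proof.* Call the coordinate that starts at $p+e$ the *level*. While the level is at most $12m$, only $\mathrm{R3}_i$ and $\mathrm{R4}_i$ can apply. These require the other coordinate to be at least $N$, which proves the first claim.

Under $\mathrm{R3}_i$, the level depends only on the letters read:

| | at the start | after $b^{p-k}$ | after $a$ | after $b^k$ |
|---|---|---|---|---|
| $i=1$ | $p+e$ | $k_1+e$ | $k_1+e+p$ | $p+e$ |
| $i=2$ | $p+e$ | $k_2+e+p$ | $k_2+e$ | $p+e$ |

It stays between 0 and $2p+2m=12m$. The other coordinate changes only at the letter $a$. At that letter, the rule with parameter $\lambda$ applies exactly when $\lambda\le k_i+e$, and $\mathrm{R4}_i$ applies exactly when $6m+1\le k_i+e$. If $y+\gamma(\lambda)\ge0$, the remaining letters $b$ can be read. After $\mathrm{R4}_i$, they can be read by R5. ∎

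**Lemma 3.** *The net accepts a string if and only if the string is ill formed or has a defect.*

*Proof.* An ill-formed string has an accepting run of kind 1 using R1 alone. From now on, let the string be well formed.

*Runs from $\mathbf c_{s_0}$.* The only rules applicable to $\mathbf c_s$ are those of R1 and R2 with left side $\mathbf c_s$. A run using R1 alone ends at the code of an accepting state of $\mathcal A$, so it is of neither kind 1 nor kind 2.

Any other run first uses R2 at the end of the first code word of some block. Let this block have length $n$ and slope $\rho$, and let the next block have length $n'$. The run reaches $[42\rho-1,e]_i$ with $e=m+42\rho$, where $i=1$ for a high block and $i=2$ for a low one. Note that $m<e\le2m$. We apply Lemma 2 to the code words that follow.

- The other $n-1$ code words of the block have $k_i=4m$, so $k_i+e=5m+42\rho\le6m$. Rule $\mathrm{R4}_i$ is unavailable. Each of these words adds at most $42\rho$ to $y$, and can add exactly this amount.
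- The $n'$ code words of the next block have $k_i\in\{0,m\}$, so $k_i+e\le3m$. Rule $\mathrm{R4}_i$ is unavailable, and each of these words subtracts 42.
- A further block exists, because the last two blocks have no slope. Its first code word has $k_i=5m$, so $k_i+e>6m$.

After the first two blocks, therefore, $y\le42(\rho n-n')-1$. If $n'\ge\rho n$, this bound is negative, and the run is blocked before the end of the string.

If $n'<\rho n$, the bound is non-negative, because $42\rho$ is an integer. It is attained by a run that keeps $y\ge0$ throughout. This run can use $\mathrm{R4}_i$ on the next code word, reach a vector $\ge(N,N)$, and finish with R5.

So a run of kind 1 or 2 exists exactly when there is a local defect.

*Runs from $(\alpha,p)=[\alpha-N,0]_1$.* Here $k_1+e\le5m$ for every code word, so $\mathrm{R4}_1$ is never available. By Lemma 2, each code word of a low block subtracts 42, and each code word of a high block adds at most 14. Hence every run ends at some $(\beta,p)$ with

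$$\beta-\alpha\le14\sum_jU_j-42\sum_jV_j=14E.$$

Equality is attained when $\alpha$ is large enough. So a run of kind 3 exists exactly when $E\ge-1$, that is, when there is a global defect. ∎

**The grammar.** Let $up_1$ and $dn_2$ be dependency names. Let $dn_1$ denote the anchor $\#(\searrow v)$ and $up_2$ the anchor $\#(\swarrow v)$. Introduce four words with the types

$$[up_1]^{\nearrow v},\qquad[dn_1]^{\searrow v},\qquad[up_2]^{\swarrow v},\qquad[dn_2]^{\nwarrow v}.$$

Read $up_i$ as an increment and $dn_i$ as a decrement of counter $i$. A sequence of these four words has a balanced potential exactly when it leads from $(0,0)$ to $(0,0)$ within $\mathbb N^2$.

For $\mathbf f=(f_1,f_2)$, put $\mathrm{Up}(\mathbf f)=up_1^{f_1}up_2^{f_2}$ and $\mathrm{Dn}(\mathbf f)=dn_1^{f_1}dn_2^{f_2}$. Consider the productions

$$\begin{aligned}
d&\to\mathrm{Dn}(\mathbf f)\ \mathrm{Up}(\mathbf g)&&\text{for each rule }d:\mathbf f\to\mathbf g,\\
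S&\to\mathrm{Up}(\mathbf c_{s_0})\ h\ \mathrm{Dn}(\mathbf c_s)&&\text{for each rejecting state }s,\\
S&\to\mathrm{Up}(\mathbf c_{s_0})\ h\ \mathrm{Dn}(N,N)\ F_1F_2,\\
S&\to\mathrm{Up}(0,p)\ Y\,F_1\ \mathrm{Dn}(0,p),\\
Y&\to up_1\,Y\,dn_1\ \mid\ h\ \mathrm{Up}(14,0),\\
F_i&\to dn_i\,F_i\ \mid\ \varepsilon&&\text{for }i=1,2.
\end{aligned}$$

Replace each production $X\to X_1\cdots X_n$ with $n\ge1$ by

$$X\to X_1Z_1,\quad Z_1\to X_2Z_2,\quad\dots,\quad Z_{n-1}\to X_nZ_n,\quad Z_n\to\varepsilon,$$

where the names $Z_j$ are fresh. For each resulting production, introduce a new word. Its type has the left side as head, the right side as its right subordinates in sentence order, and an empty potential. Finally, give $w_0$ the iterated type with head $h$ and names $\Sigma$, in either notation. This defines the elementary grammar $G_M$.

Each anchored word is a leaf with one negative valency, and positive valencies belong only to unanchored words. This justifies the claim about trees in Remark 1.

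**Lemma 4.** *A string $z\in\Sigma^*$ is the sequence of subordinates of $w_0$ in some DS of $G_M$ if and only if the net accepts $z$.*

*Proof.* Every skeleton contains $w_0$ exactly once. The subtree of a subordinate attached to $w_0$ through $d$ executes $\mathrm{Dn}(\mathbf f)\,\mathrm{Up}(\mathbf g)$ for a freely chosen rule $d:\mathbf f\to\mathbf g$. This stays within $\mathbb N^2$ exactly when the rule applies, and it has the effect of the rule. Hence the subtree of $w_0$ executes an arbitrary run on $z$.

The rest of the sentence supplies the initial vector of this run and must bring its final vector to zero. The first two forms of production for $S$ do so exactly for runs of kinds 1 and 2. The third supplies $(\alpha,p)$ for an arbitrary $\alpha$. After the run, it adds 14 to the first counter, removes $\alpha$ and then any further amount from it, and removes exactly $p$ from the second counter. It therefore allows exactly the runs of kind 3. ∎

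Lemmas 1, 3 and 4 prove Theorem 1. ∎

### Proof of Theorem 2

Take $\Sigma=\{a,b,c\}$. As in Corollary 1, $G_M$ conforms in all three senses if $M$ does not halt, and in none of them if $M$ halts.

1. Suppose that such a recursively enumerable set exists. Then $M$ does not halt exactly when some member of the set is strongly equivalent to $G_M$. By Proposition 1, non-halting would be recursively enumerable, which is false.

2. We use the familiar idea that a learner confined to a class enumerates it [17]. Let $G_M^+$ be $G_M$ with new words of types $[S/h]$, $[a]$, $[b]$ and $[c]$. This grammar is elementary. In it $w_0$ takes every sequence in $\Sigma^*$, so it conforms whether or not $M$ halts. Hence it is strongly equivalent to a member of $\mathcal C$.

   Let $A$ learn $\mathcal C$, and let $\sigma$ be an enumeration of $\Delta(G_M)$ computable from $M$. Since $\Delta(G_M)\subseteq\Delta(G_M^+)$, each $\sigma[i]$ begins a training sequence for $G_M^+$. So $A(\sigma[i])$ is always defined and conforming.

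   If $M$ halts, no $A(\sigma[i])$ is therefore equivalent to $G_M$. If $M$ does not halt, $\sigma$ is a training sequence for a member of $\mathcal C$, so some $A(\sigma[i])$ is equivalent to $G_M$. Thus

   $$M\text{ does not halt}\iff\exists i\ \ A(\sigma[i])\equiv_sG_M.$$

   By Proposition 1, non-halting is recursively enumerable relative to $A$. Since halting is recursively enumerable, $A$ computes the halting problem.

3. Fix a halting machine $M$ and a structure $D\in\Delta(G_M)$ in which $w_0$ has the subordinates $z_Mc^K$. Form two copies of $G_M^+$ whose new words are disjoint. Their DS-languages intersect in $\Delta(G_M)$, and $D$ begins a training sequence for both.

   On input $D$, a faithful and expansive function must return a grammar $H$ with $D\in\Delta(H)\subseteq\Delta(G_M)$. In $\Delta(H)$, the word $w_0$ takes $z_Mc^K$ but not $z_M$. So $H$ is not even weakly conforming, and $H\notin\mathcal C$. ∎

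### Proof of Theorem 3

**Lemma 5.** *An insular grammar $G$ is $x$-conforming if and only if $\mathrm{gen}_x(u)\subseteq\mathrm{Lic}_G(w)$ for all $w$ and all $u\in\mathrm{Occ}_G(w)$.*

*Proof.* Necessity is clear. For sufficiency, let $w$ occur with vicinity $u$ in $D\in\Delta(G)$, and let $u'\in\mathrm{gen}_x(u)$.

Consider the subordinates attached to this occurrence through frequent names. The subtree of each is an interval of the sentence. By insularity, its valencies are all matched inside it, so its potential is balanced. Remove these subtrees, and then insert copies of them at the positions prescribed by $u'$. This is possible because $u'$ differs from $u$ only in names frequent on the side concerned.

Removing and inserting balanced factors preserves balance. The new vicinity $u'$ is licensed by assumption, and every other vicinity comes from $D$. Hence $u'\in\mathrm{Occ}_G(w)$. ∎

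*Decidability.* The relation $u'\in\mathrm{gen}_x(u)$ is computed by a finite transducer. It guesses the frequent names of each side and checks the guess by counting up to $K$. In the choice case, it also guesses and checks the set of names of each maximal factor. Hence

$$B_w=\{u:\mathrm{gen}_x(u)\not\subseteq\mathrm{Lic}_G(w)\}$$

is effectively regular. By Lemma 5, $G$ conforms exactly when $\mathrm{Occ}_G(w)\cap B_w=\emptyset$ for every $w$. This is decidable by Proposition 1 and (F1).

*Learnability.* Let $G$ be insular and $x$-conforming, and let $H$ be a hypothesis of $\mathbf{TGE}^{(K)}_x$ on a training sequence for $G$. By Proposition 2 and (1), $\Delta(H)\subseteq\Delta(G)$. So the algorithm is faithful and $H$ is insular. By Proposition 2 and Lemma 5, $H$ is $x$-conforming. Thus all hypotheses belong to the class.

The algorithm is expansive because $u\in\mathrm{gen}_x(u)$, and its lexicon only grows. By Proposition 2, it stabilizes on a grammar strongly equivalent to $G$. ∎
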